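# A short proof of consistency and sparsity for profile penalized empirical likelihood in partially linear quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tang and Zhao (2018) stated that their profile penalized empirical likelihood estimator, for partially linear quantile regression with responses missing at random, is root-$n$ consistent and sparse. We give a short, self-contained proof, valid for every global maximizer and every smoothness order $r>1/2$, with bounded covariates and the SCAD or a similar penalty. The printed hypotheses are not sufficient, so we add an identifiability and design condition. For the root-$n$ rate only, we also require smoothness of order $1/2$ of a weighted regression of the linear covariates on the nonparametric one. Counterexamples show that neither addition can be omitted. The main step is a conditional variance bound for regression rank scores at finitely many nonrandom points.

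**Keywords:** Quantile regression, Partially linear model, Penalized empirical likelihood, Regression rank scores.

**2000 AMS Classification:** 62G08, 62G20

## 1. Introduction

Regression quantiles were introduced by Koenker and Bassett [1]. A common semiparametric version is the model

$$Y_i=X_i^T\beta_0+\theta(U_i)+\varepsilon_i,\qquad P(\varepsilon_i\le 0\mid X_i,U_i)=\tau,\qquad i=1,\dots,n, \tag{1.1}$$

where $0<\tau<1$, $X_i\in\mathbb R^p$ with $p$ fixed, $U_i\in[0,1]$, and $\theta$ is an unknown function. The subjects are independent and identically distributed. The response is recorded only when $\delta_i=1$, and

$$P(\delta_i=1\mid Y_i,X_i,U_i)=P(\delta_i=1\mid X_i,U_i). \tag{1.2}$$

Tang and Zhao [2] select variables in this model by combining a spline fit of $\theta$, empirical likelihood, and the SCAD penalty of Fan and Li [3]. Their main result, Theorems 2.2 and 2.3 of [2], asserts root-$n$ consistency and sparsity. The argument takes the estimator to be an exact root of a discontinuous equation [2, (5.9)]. It also replaces indicators by their linearized expectations without controlling the random error [2, (5.11)]. Moreover, the consistency statement is false under the printed conditions, as Section 3 shows.

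Related spline estimators are studied by He and Shi [4], Sherwood and Wang [5], and Chao, Volgushev and Cheng [6]. These papers obtain limiting distributions as well as rates, by means of uniform expansions in a growing number of parameters. For instance, [5] assumes smoothness $r>3/2$, and [6] develops Bahadur representations. General theories of penalized nonsmooth estimating functions are given in [7, 8], and global consistency of empirical likelihood is studied in [9].

We prove the result of [2] for all $r>1/2$ and bounded $X$, after adding the two conditions described in the abstract (A6 and A7 below). The idea is to fix $\beta$ and profile out the spline. The dual variables of this linear program depend on $X_i$ only through $Y_i-X_i^T\beta$. Given these differences and the $(\delta_i,U_i)$, the profile score is therefore a sum of independent terms, and Chebyshev's inequality applies. By convexity, $2p+1$ values of $\beta$ suffice. The proof uses no chaining, Bahadur representation, B-spline Gram matrix, Lagrange multiplier expansion or second derivative of the penalty.

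Several ingredients are borrowed. The dual variables are the regression rank scores of Gutenbrunner and Jurečková [10]. Chiang and Wu [11, Appendix G.4] also condition on residuals to fix rank weights, in a panel model. Our preliminary estimate is the standard contraction argument, as in [12], and the passage from local to global by convexity follows [13]. The weights in Lemma 4.5 are those of Euclidean likelihood [14]. We do not treat the double penalized estimator of [2, Section 3].

Section 2 defines the estimator and states the theorems. Section 3 gives the counterexamples. The conditions and proofs are in Section 4.

## 2. Selection by profile penalized empirical likelihood

Write $P_n$ for the average over $i=1,\dots,n$, and put $\psi(z)=\tau-I(z\le0)$ and $\rho(z)=z\psi(z)$. Let $\mathcal S$ be the space of splines of fixed degree $M$ with $K$ interior knots. Put $q=p+K+M+1$. The initial estimator $(\check\beta,\hat\theta)$ is any minimizer over $\mathbb R^p\times\mathcal S$ of

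$$\ell(\beta,g)=P_n\,\delta\rho\{Y-X^T\beta-g(U)\}.$$

**2.1. Remark.** Let $\check e_i=Y_i-X_i^T\check\beta-\hat\theta(U_i)$. Minimality is equivalent to the existence of $\check a_i\in\delta_i[\tau-1,\tau]$, equal to $\delta_i\psi(\check e_i)$ whenever $\check e_i\ne0$, such that

$$P_n\check aX=0,\qquad P_n\check a\,g(U)=0\quad(g\in\mathcal S). \tag{2.1}$$

Thus every solution of the initial equation [2, (2.4)] is covered. That equation need not have an exact solution, whereas a minimizer always exists.

Let $p_k'$ be the penalty derivative for the $k$th coefficient. Let $b(\beta)$ have components $p_k'(|\beta_k|)\operatorname{sgn}(\beta_k)$, taken as zero when $\beta_k=0$. For SCAD, with $a>2$,

$$p_k'(w)=\min\{\lambda_k,\ (a\lambda_k-w)_+/(a-1)\}.$$

Define

$$\xi_i(\beta)=\delta_iX_i\psi\{Y_i-X_i^T\beta-\hat\theta(U_i)\},\qquad S(\beta)=P_n\xi(\beta),$$

$$R(\beta)=-2\max\Big\{\sum_{i=1}^n\log(nw_i):\ w_i\ge0,\ \sum_{i=1}^n w_i=1,\ \sum_{i=1}^n w_i\xi_i(\beta)=b(\beta)\Big\},$$

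with $R=\infty$ if the constraints are infeasible. This is the criterion [2, (2.8)]. We let $\hat\beta$ be any estimator with $R(\hat\beta)\le\inf_{\mathbb R^p}R+1$, which includes every maximizer of $-R$.

Suppose that $\beta_{k0}\neq0$ exactly when $k\le d$. Let $f(\cdot\mid X,U)$ be the conditional density of $\varepsilon$, and put

$$f_0=f(0\mid X,U),\qquad h(U)=\frac{E(\delta f_0X\mid U)}{E(\delta f_0\mid U)},\qquad V=X-h(U),\qquad \Gamma=E(\delta f_0VV^T),$$

$$\kappa=(K/n)^{1/2},\qquad \zeta=\min_{g\in\mathcal S^p}\{E|h(U)-g(U)|^2\}^{1/2},\qquad \nu=n^{-1/2}+\kappa\zeta .$$

**2.2. Theorem.** *Under conditions A1–A6 of Section 4, $\hat\beta-\beta_0=O_p(\nu)$. If also $\zeta=O(K^{-1/2})$, which is condition A7, then*

$$\hat\beta=\beta_0+O_p(n^{-1/2}).$$

Sparsity does not need A7.

**2.3. Theorem.** *Under conditions A1–A6 of Section 4,*

$$P(\hat\beta_{d+1}=\dots=\hat\beta_p=0)\to1 .$$

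## 3. Counterexamples

In each example $p=1$, $\tau=1/2$, $\delta\equiv1$, $U$ is uniform, and $\varepsilon$ is independent of $(X,U)$. We use cubic splines with equally spaced knots, $r=4$, $K\asymp n^{1/9}$, and SCAD with $\lambda_1=n^{-1/4}$. Conditions C1–C7 of [2] hold in all three.

**3.1. Example** ($\Gamma=0$)**.** Let $X=U-1/2$ and let $\varepsilon$ be standard normal. The pairs $(\beta_0,\theta(u))=(1,2)$ and $(2,\,5/2-u)$ generate the same data. No estimator is consistent for both.

**3.2. Example** ($f_0=0$)**.** Let $X$ be a random sign independent of $U$, and let $\theta\equiv1$. Let $\varepsilon$ have a smooth symmetric density supported on $2\le|z|\le3$. Slope $1$ with error $\varepsilon$ and slope $2$ with error $\varepsilon-X$ both satisfy (1.1), and they generate the same data.

Even when the model is identified, the root-$n$ rate needs some regularity of $h$.

**3.3. Example** (rough $h$)**.** Let $\beta_0=1$, $\theta(u)=1+u^4$ and $X=h(U)+V$, where $V$ is a random sign independent of $U$. Let $\varepsilon$ have a smooth, symmetric, compactly supported density that is constant and positive near zero. There is a continuous $h$ with mean zero for which A1–A6 hold but $\sqrt n(\hat\beta-\beta_0)$ is not bounded in probability. This is verified at the end of Section 4.

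## 4. Proofs of the theorems

The letters $c$ and $C$ denote positive constants that may change from line to line. We use the following conditions.

**A1.** $\theta$ belongs to the Hölder class of order $r$ on $[0,1]$, where $1/2<r\le M+1$.

**A2.** $K\asymp n^{1/(2r+1)}$, and the ratio of the largest to the smallest knot spacing is bounded.

**A3.** $f(\cdot\mid X,U)$ has a uniformly bounded derivative.

**A4.** $X$ is bounded.

**A5.** Each $p_k'$ is nonnegative and tends to zero uniformly on $(0,\infty)$. For $k\le d$, it is $O(n^{-1/2})$ uniformly on a fixed neighbourhood of $|\beta_{k0}|$. For $k>d$ and large $n$, it is at least $\kappa$ on $(0,\kappa]$.

**A6.** The density of $U$ on $[0,1]$ and $E(\delta f_0\mid U)$ are bounded away from zero, and $\Gamma$ is positive definite.

**A7.** $\zeta=O(K^{-1/2})$.

Conditions A1–A4 come from [2]. We read its "$K=O(n^{1/(2r+1)})$" as an exact order, as its proofs do, and its "bounded in probability" as almost surely bounded. For SCAD, A5 follows from the tuning conditions of [2], namely $\max_k\lambda_k\to0$ and $n^{r/(2r+1)}\min_k\lambda_k\to\infty$. We do not need $X$ to be centered or the selection probability to be smooth.

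Conditions A6 and A7 are the additions, and they have counterparts in [6]. Condition A7 holds whenever $h$ is Hölder of order $1/2$. In particular it holds when $h=0$, which is the conditional centering that the cancellation in [2, (5.20)] calls for.

We record some immediate consequences. By A3, $f$ is bounded by a constant $\bar f$. By A4, $h$ and $V$ are bounded. By (1.2), $\delta$ and $\varepsilon$ are independent given $(X,U)$. By definition,

$$E(\delta f_0V\mid U)=0. \tag{4.1}$$

Spline approximation [15, Chapter 6] gives $\theta_K\in\mathcal S$ such that $d_K=\theta-\theta_K$ satisfies $\sup|d_K|\le CK^{-r}\le C\kappa$. Splines approximate continuous functions uniformly, and these are dense in $L^2$, so $\zeta\to0$. Together with $r>1/2$, this gives

$$\nu=o(\kappa),\qquad K^{1/2}\kappa\to0,\qquad \kappa^2=o(n^{-1/2}),\qquad q\log n=o(n^{1/2}). \tag{4.2}$$

All lemmas below assume A1–A6. The profile loss is $Q(\beta)=\min_{g\in\mathcal S}\ell(\beta,g)$.

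**4.1. Lemma.** *We have $\sup|\hat\theta-\theta|=O_p(K^{1/2}\kappa)=o_p(1)$ and*

$$\sup_{|t|\le\kappa}\{\ell(\beta_0+t,\theta_K)-Q(\beta_0+t)\}=O_p(\kappa^2).$$

*Proof.* Consider the $q$-dimensional space of functions $\Delta=X^Tt+g(U)$, $g\in\mathcal S$, with $\|\Delta\|^2=E\Delta^2$. By (4.1),

$$E\delta f_0\Delta^2=t^T\Gamma t+E\delta f_0(g+h^Tt)^2.$$

So by A6 the quantities $E\delta f_0\Delta^2$, $\|\Delta\|^2$ and $|t|^2+Eg^2$ are comparable. On each knot interval $g$ is a polynomial of degree at most $M$, whence $\sup g^2\le CK\int_0^1 g^2\le CK\,Eg^2$. Thus $\sup|\Delta|\le CK^{1/2}\|\Delta\|$.

Put $D(\Delta)=\ell(\beta_0+t,\theta_K+g)-\ell(\beta_0,\theta_K)$ and fix $A\ge1$. On the ball $\|\Delta\|\le A\kappa$ we have $\sup|\Delta|\to0$ by (4.2). With $F$ the conditional distribution function of $\varepsilon$, A3 gives, uniformly on this ball,

$$ED(\Delta)=E\,\delta\!\int_{-d_K}^{\Delta-d_K}\{F(z)-\tau\}\,dz=\tfrac12E\delta f_0(\Delta^2-2\Delta d_K)+o(\kappa^2). \tag{4.3}$$

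Each summand of $D$ is a 1-Lipschitz function of $\Delta(X_i,U_i)$ that vanishes at zero. Symmetrization and contraction [16, Lemma 6.3 and Theorem 4.12] therefore give, with independent random signs $\sigma_i$,

$$E\sup_{\|\Delta\|\le A\kappa}|D-ED|\le4E\sup_{\|\Delta\|\le A\kappa}|P_n\sigma\Delta|\le4A\kappa(q/n)^{1/2}\le CA\kappa^2. \tag{4.4}$$

The second inequality is Cauchy–Schwarz in an orthonormal basis.

On the sphere $\|\Delta\|=A\kappa$, (4.3) is at least $\{cA^2-CA-o(1)\}\kappa^2$. For large $A$ and $n$, Markov's inequality shows that $D>0$ on the whole sphere with probability at least $1-C/A$. Since $D$ is convex and $D(0)=0$, every minimizer then lies inside the ball. So the minimizers have norm $O_p(\kappa)$, which proves the first claim.

The supremum in the second claim is at most $\sup_{|t|\le\kappa}D(X^Tt)-\min D$. This is $O_p(\kappa^2)$ by (4.3) and (4.4). □

Next we introduce the rank scores. Let $\mathcal A$ be the set of $a\in\mathbb R^n$ with $a_i\in\delta_i[\tau-1,\tau]$ and $P_n\,ag(U)=0$ for all $g\in\mathcal S$. For nonrandom $t$, put

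$$e_i=Y_i-X_i^T(\beta_0+t)-\theta_K(U_i).$$

Since $\rho(z)=\max_{\tau-1\le a\le\tau}az$, linear programming duality gives $Q(\beta_0+t)=\max_{a\in\mathcal A}P_n\,ae$. Let $a(t)$ be the maximizer of least norm, and set $G(t)=P_n\,a(t)X$. The set $\mathcal A$ does not depend on $t$, so

$$Q(\beta_0+s)\ge Q(\beta_0+t)-G(t)^T(s-t)\qquad\text{for all }s. \tag{4.5}$$

**4.2. Lemma.** *For each $\eta>0$ there is a constant $C$ such that, for large $n$,*

$$\sup_{|t|\le\kappa}P\{|G(t)+\Gamma t|>C\nu\}\le\eta .$$

*Proof.* Fix $|t|\le\kappa$. None of the bounds below depends on $t$. Write $e=\varepsilon-y$, where $y=X^Tt-d_K(U)$ satisfies $|y|\le C\kappa$.

Put $\omega_i=a_i(t)-\delta_i\psi(e_i)$. Then $|\omega_i|\le\delta_i$ and $\omega_ie_i\le0$, so Lemma 4.1 gives

$$P_n|\omega e|=\ell(\beta_0+t,\theta_K)-Q(\beta_0+t)=O_p(\kappa^2). \tag{4.6}$$

Let $h_K\in\mathcal S^p$ attain $\zeta$, and put $X^*=X-h_K(U)=V+(h-h_K)(U)$. The constraints defining $\mathcal A$ give

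$$G(t)=P_n\,\delta\psi(e)X^*+P_n\,\omega X^*.$$

The first term is an average of independent vectors with bounded second moments. By A3 and (4.1), its mean is

$$-E\delta f_0X^*y+O(\kappa^2)=-\Gamma t+O(\kappa\zeta+\kappa^2).$$

Hence this term is $-\Gamma t+O_p(\nu)$.

For the second term, condition on $\mathcal G=\sigma\{(\delta_i,U_i,e_i):i\le n\}$. The $\omega_i$ are $\mathcal G$-measurable, while the $X_i$ remain independent and bounded. Chebyshev's inequality gives

$$P_n\,\omega X^*=P_n\,\omega E(X^*\mid\mathcal G)+O_p(n^{-1/2}).$$

By Bayes' formula,

$$E(V\mid\delta=1,U,e=z)=\frac{E\{\delta Vf(z+y\mid X,U)\mid U\}}{E\{\delta f(z+y\mid X,U)\mid U\}}.$$

The numerator is $O(|z|+\kappa)$ by A3 and (4.1). The denominator is at least $c-C(|z|+\kappa)$ by A6. So the ratio is $O(|z|+\kappa)$ when $|z|+\kappa$ is small, and the same bound holds otherwise because $V$ is bounded. With $B=\kappa+|h-h_K|(U)$, we obtain

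$$|P_n\,\omega E(X^*\mid\mathcal G)|\le CP_n|\omega e|+CP_n|\omega|B .$$

For every $x>0$,

$$|\omega|B\le B\,I(|e|\le xB)+|\omega e|/x,$$

and the first summand has mean at most $2\bar fx\,EB^2\le2\bar fx(\kappa+\zeta)^2$. Take $x=\kappa/(\kappa+\zeta)$ and use (4.6). Then $P_n|\omega|B=O_p(\kappa^2+\kappa\zeta)$, and so $P_n\,\omega X^*=O_p(\nu)$. □

**4.3. Lemma.** *If a random vector $s$ satisfies $Q(\beta_0+s)-Q(\beta_0)\le O_p(\nu)(|s|+\nu)$, then $s=O_p(\nu)$. In particular, $\check\beta-\beta_0=O_p(\nu)$.*

*Proof.* Fix $\eta>0$. Choose $C_1$ so that, for large $n$, the factor $O_p(\nu)$ exceeds $C_1\nu$ with probability at most $\eta$, and Lemma 4.2 holds with $C=C_1$. Let $u_1,\dots,u_p$ be the coordinate vectors and let $A=(2C_1+1)\sqrt p$. Consider the $2p+1$ points $0$ and $\pm A\nu\Gamma^{-1}u_j$. By (4.2), they have norm at most $\kappa$ for large $n$.

Outside an event of probability $(2p+2)\eta$, the factor is at most $C_1\nu$ and $|G(t)+\Gamma t|\le C_1\nu$ at all these points. One of the points has $(\Gamma t)^Ts\ge(2C_1+1)\nu|s|$. Applying (4.5) from $0$ to $t$, and then from $t$ to $s$, gives

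$$Q(\beta_0+s)-Q(\beta_0)\ge-G(t)^Ts+\{G(t)-G(0)\}^Tt\ge(C_1+1)\nu|s|-C_2\nu^2,$$

where $C_2$ depends only on $C_1$, $p$ and $\Gamma$. Comparison with the hypothesis yields $|s|\le(C_1+C_2)\nu$. The last claim follows from $Q(\check\beta)\le Q(\beta_0)$. □

**4.4. Lemma.** *If $\beta_n$ is random and $\beta_n-\beta_0=O_p(\nu)$, then $S(\beta_n)=O_p(\nu)$.*

*Proof.* Subtracting $P_n\check aX=0$ from $S(\beta_n)$ gives

$$|S(\beta_n)|\le CP_nI(|\check e|\le C|\beta_n-\check\beta|),$$

and $\beta_n-\check\beta=O_p(\nu)$ by Lemma 4.3. Let $Z_i\in\mathbb R^q$ consist of $X_i$ and a spline basis evaluated at $U_i$. It suffices to show, for each fixed $A\ge1$ and $x=A\nu$, that with probability tending to one

$$N:=\max_{\alpha\in\mathbb R^q}\#\{i:|Y_i-Z_i^T\alpha|\le x\}\le q+5\bar fnx .$$

A nonempty polyhedron contains the entire solution set of some consistent subsystem of its constraints, taken as equalities [17, Theorem 8.4]. Apply this to the inequalities counted in $N$. The maximum is then attained at the least-norm solution of a system $Z_j^T\alpha=Y_j\pm x$, $j\in J$, with $|J|\le q$. There are at most $(2n+1)^q$ such systems.

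Fix one of them, and condition on the covariates and on $(Y_j)_{j\in J}$. Each index outside $J$ is counted independently, with probability at most $2\bar fx$. The count $N'$ of these indices thus satisfies $E\exp(N')\le\exp(4\bar fnx)$. Therefore

$$P(N>q+5\bar fnx)\le(2n+1)^q\exp(-\bar fnx),$$

which tends to zero by (4.2), because $nx\ge n^{1/2}$. □

The last lemma is the only place where the definition of $R$ is used.

**4.5. Lemma.** *Put $m(\beta)=S(\beta)-b(\beta)$. Then $n|m(\beta)|^2\le CR(\beta)$ for every $\beta$. If $S(\beta_n)=o_p(1)$, then $R(\beta_n)\le Cn|m(\beta_n)|^2$ with probability tending to one.*

*Proof.* For feasible weights, $m=\sum_i(n^{-1}-w_i)\xi_i$. The $\xi_i$ are bounded, and Pinsker's inequality states that

$$\Big(\sum_i|n^{-1}-w_i|\Big)^2\le-\frac2n\sum_i\log(nw_i).$$

This proves the first claim.

At $\beta_n$, consider

$$\Omega=P_n\xi\xi^T-SS^T\ge\min(\tau,1-\tau)^2P_n\delta XX^T-SS^T .$$

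Since $\bar fE\delta XX^T\ge\Gamma$, we have $\Omega\ge cI$ with probability tending to one. Put $z_i=(\xi_i-S)^T\Omega^{-1}m$. Then $\sum_i z_i=0$, and $\max_i|z_i|=o_p(1)$ by A5. When $\max_i|z_i|\le1/2$, the weights $w_i=(1-z_i)/n$ are feasible, because $\sum_i w_i\xi_i=S-m=b$. Using $-\log(1-z)\le z+z^2$ for $|z|\le1/2$, we get $R\le2\sum_i z_i^2=2n\,m^T\Omega^{-1}m$. □

### Proof of Theorem 2.2

By Lemma 4.4 and A5, both $S(\beta_0)$ and $b(\beta_0)$ are $O_p(\nu)$. Lemma 4.5 gives $R(\hat\beta)\le R(\beta_0)+1=O_p(n\nu^2)$, and then

$$S(\hat\beta)-b(\hat\beta)=O_p(\nu). \tag{4.7}$$

Put $s=\hat\beta-\beta_0$ and $H(t)=\ell(\beta_0+t,\hat\theta)-\ell(\beta_0,\hat\theta)$. The function $H$ is convex, and $-S(\beta_0+t)$ is a subgradient at $t$. Hence

$$H(s)\le-S(\hat\beta)^Ts\le-b(\hat\beta)^Ts+O_p(\nu)|s|. \tag{4.8}$$

We first show that $s=o_p(1)$. By Lemma 4.1, the law of large numbers and the Lipschitz property of $\rho$, $H(t)$ converges in probability to $E\delta\{\rho(\varepsilon-X^Tt)-\rho(\varepsilon)\}$, uniformly on compact sets. By A3 and A6, this limit is at least $c|t|^2$ near zero. For small fixed $\eta>0$, convexity shows that $|s|\ge\eta$ implies $H(s)/|s|\ge c\eta-o_p(1)$. But (4.8) and A5 give $H(s)\le o_p(1)|s|$. Thus $P(|s|\ge\eta)\to0$.

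Now A5 gives $b_k(\hat\beta)=O_p(n^{-1/2})$ for $k\le d$. For $k>d$ we have $b_k(\hat\beta)s_k\ge0$. So (4.8) reduces to $H(s)\le O_p(\nu)|s|$. Also, by convexity and Lemma 4.3,

$$\ell(\beta_0,\hat\theta)\le\ell(\check\beta,\hat\theta)+|S(\beta_0)|\,|\check\beta-\beta_0|\le Q(\beta_0)+O_p(\nu^2).$$

Consequently,

$$Q(\hat\beta)\le\ell(\beta_0,\hat\theta)+H(s)\le Q(\beta_0)+O_p(\nu)(|s|+\nu),$$

and Lemma 4.3 yields $s=O_p(\nu)$. Under A7, $\nu=O(n^{-1/2})$. □

### Proof of Theorem 2.3

Theorem 2.2 and Lemma 4.4 give $S(\hat\beta)=O_p(\nu)$, so $b(\hat\beta)=O_p(\nu)$ by (4.7). Let $k>d$. Since $\nu=o(\kappa)$, both $|\hat\beta_k|$ and $|b_k(\hat\beta)|$ are less than $\kappa$ with probability tending to one. By A5, this is possible only if $\hat\beta_k=0$. □

### Verification of Example 3.3

The theorems do not depend on this argument. Let $\Pi$ be the orthogonal projection of $L^2[0,1]$ onto $\mathcal S$, and put $T_n(h)=\int_0^1h(\theta-\Pi\theta)$. On each knot interval, the $L^1$ distance from $u^4$ to the cubics is of order $K^{-5}$. So the functional $\sqrt nT_n$ on $C[0,1]$ has norm at least $c\sqrt nK^{-4}$, which tends to infinity. By the uniform boundedness principle, $\sqrt nT_n(h)$ is unbounded for some continuous $h$. Subtracting the mean of $h$ does not change $T_n(h)$. Conditions A1–A6 hold, with $\Gamma=f_0$.

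For $\beta\in\{\check\beta,\hat\beta\}$, put $\Delta_\beta=X(\beta-\beta_0)+(\hat\theta-\theta)(U)$. Lemmas 4.1 and 4.3 and Theorem 2.2 give $\sup|\Delta_\beta|=o_p(K^{-3})$.

Let $\phi$ be $X$ or $(\Pi h)(U)$. Consider the functions $\phi\{\psi(\varepsilon-\Delta)-\psi(\varepsilon)\}$, where $\Delta$ lies in the span of $X$, $\theta$ and $\mathcal S$, and $\sup|\Delta|\le K^{-3}$. They form a VC-subgraph class of index $O(K)$, with envelope $|\phi|I(|\varepsilon|\le K^{-3})$. For a class of index $v$ with envelope $\Phi$, we have $E\sup\sqrt n|P_n-E|\le C(vE\Phi^2)^{1/2}$ [18, Theorems 2.6.7 and 2.14.1]. Here the bound is $O(K^{-1})$. Since the error density is constant near zero,

$$P_n\phi\,\psi(\varepsilon-\Delta_\beta)=-f_0E(\phi\Delta_\beta)+O_p(n^{-1/2}), \tag{4.9}$$

where the expectation treats the estimators as fixed.

Almost surely at most $q$ of the $\check e_i$ vanish, and $\sup|\phi|\le CK^{1/2}$. By (2.1), the left side of (4.9) at $\check\beta$ is therefore $O(K^{3/2}/n)=o(n^{-1/2})$ for both choices of $\phi$. Subtracting the two equations gives

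$$\Big\{1+\int_0^1(h-\Pi h)^2\Big\}(\check\beta-\beta_0)=T_n(h)+O_p(n^{-1/2}).$$

Finally, $b(\check\beta)=b(\hat\beta)=0$ with probability tending to one. Lemma 4.5 gives $R(\check\beta)=O_p(1)$, and hence $S(\hat\beta)=O_p(n^{-1/2})$. Comparing (4.9) at $\hat\beta$ and at $\check\beta$, with $\phi=X$, gives $\hat\beta-\check\beta=O_p(n^{-1/2})$. So $\sqrt n(\hat\beta-\beta_0)$ is not bounded in probability. □
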